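\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathcal C}
\newcommand{\HH}{\mathcal H}
\newcommand{\XX}{\mathcal X}

\title{A Sharp Threshold for Root-$n$ Inference in\\ Dynamic Panel Probit Models with Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We show that moment inequalities alone can deliver root-$n$ inference in static and dynamic panel probit models with fixed effects, where functional differencing is unavailable. Suppose that the individual effects happen to take $K$ values, with probabilities bounded away from zero, while the researcher leaves their conditional distribution unrestricted. With $T$ periods and continuous covariates of sufficiently wide support, and under mild conditions on the slope, the lag order and the initial outcomes, uniformly valid confidence sets for the structural parameters can shrink at rate $n^{-1/2}$ if and only if $K<2^{T-1}$. Telling the researcher that there are at most $K$ types at each covariate value does not move this threshold. If the covariates vary only in an arbitrarily small ball, $2\lceil\log_2K\rceil+4$ periods suffice in the model with one lag. A single confidence set attains these rates. It is valid in finite samples for every distribution of the individual effects, and it does not use $K$.
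\end{abstract}

\section{Introduction}

A researcher with a short panel of binary choices usually handles permanent unobserved heterogeneity in one of two ways. The \textit{finite mixture approach} assumes that the population consists of a few types (e.g.\ Heckman and Singer (1984), Kasahara and Shimotsu (2009)). The \textit{fixed effects approach} allows any distribution of the individual effects given the covariates and initial outcomes. With logistic errors, the second approach yields moment equalities and root-$n$ estimators (e.g.\ Bonhomme (2012), Honor\'e and Weidner (2020)). With normal errors it appears to be much more costly. Chamberlain (2010) showed that in the static two-period model the information bound is zero for non-logistic errors, even with unbounded covariates, and work on the probit model has largely turned to bounds and approximations (e.g.\ Honor\'e and Tamer (2006), Chernozhukov et al.\ (2013), Dhaene and Weidner (2023), Botosaru, Loh and Muris (2026)).

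In this paper we ask what is lost by using the fixed effects approach when the population really does consist of finitely many types. Our starting point is the work of Dobronyi, Gu, Kim and Russell (2021) (DGKR hereafter). They connect dynamic logit models to the truncated moment problem, and show that the nonnegativity of the latent distribution implies inequalities that functional differencing misses. These inequalities give bounds when there are no equalities, and they can remove spurious solutions of the equalities. We show that when inequalities of this kind bind, they can replace the equalities altogether.

Our main result concerns probit models with $p\ge0$ lags and $T\ge2$ periods, where $T\ge p+2$ if $p\geq2$. The covariates are continuous, their coefficient is nonzero, and some individuals have all initial outcomes equal to one. Suppose that the true individual effects take $K$ values, with conditional probabilities bounded away from zero. The researcher does not assume this, and requires a confidence set that is valid for all fixed effect distributions. If $K<2^{T-1}$ and the covariate support contains a sufficiently large ball, we show that the structural parameters are point-identified, and we construct such a confidence set with radius of order $n^{-1/2}$. If the true support has $2^{T-1}$ or more points, no valid confidence set has this radius. The largest admissible number of types is therefore $3$ with three periods, $15$ with five and $127$ with eight.

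The threshold has a simple interpretation. At a given covariate value, a mixture of $K$ types has $2K-1$ parameters and the data supply $2^T-1$ probabilities. A researcher who knew $K$, but let the types depend on the covariates, would have restrictions left over for the structural parameters exactly when $K<2^{T-1}$. Our result says that the parametric rate is available throughout this range without the assumption.

The sharp threshold relies on large covariate values. We therefore also treat covariates that vary in an arbitrarily small ball. There, $2\lceil\log_2K\rceil+2$ periods suffice in the static probit model, and $2\lceil\log_2K\rceil+4$ suffice with one lag. For a general smooth error distribution, a number of periods linear in $K$ suffices. The results are also stable: if the individual effects deviate from the types with mean square $\sigma^2$, the radius of our confidence set is of order $n^{-1/2}+\sigma^2$.

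Several of our ideas have precedents. It is classical that a measure with few atoms is determined among all nonnegative measures by its moments with respect to a Chebyshev system (Karlin and Studden (1966)). The proof, which uses a nonnegative function vanishing at the atoms, also underlies work on sparse recovery (de Castro and Gamboa (2012), Schiebinger, Robeva and Recht (2018)). Davezies, D'Haultf\oe uille and Laage (2021) apply this theory to average effects in the static logit model. Davezies, D'Haultf\oe uille and Mugnier (2023) note that Chamberlain assumes individual effects with full support, and remark that a small support might generate further restrictions. Zhang and Volgushev (2026) study adaptation to finite support in Gaussian and Poisson mixtures. Our problem differs in that the probit likelihoods need not form a Chebyshev system, and they depend on parameters that the inequalities must themselves identify.

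The construction behind our threshold adapts the separation of scales in Viro's patchworking (Viro (2001)). The construction for narrow supports matches covariates across periods, as in Honor\'e and Kyriazidou (2000), and uses repeated blocks to form squares, as Vandermeulen and Scott (2019) do for conditionally i.i.d.\ samples. Allman, Matias and Rhodes (2009) show that $2\lceil\log_2K\rceil+1$ binary measurements generically identify a latent class model, but only against other models with $K$ classes.

Section 2 states the assumptions and explains the mechanism in an example. Section 3 contains the identification results and the converse. Section 4 treats estimation and inference, and Section 5 concludes. All proofs are in the Appendix.

\section{Methodology}

\subsection{Main Assumptions and Examples}

Consider the model
\begin{equation}\label{model}
Y_t=1\Big\{\alpha+\sum_{l=1}^p\beta_lY_{t-l}+X_t^\top\gamma\ge\epsilon_t\Big\},\qquad t=1,\dots,T,
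\end{equation}
with $X_t\in\R^d$ and $\theta=(\beta,\gamma)$. The static model is the case $p=0$. We observe $Y=(Y_1,\dots,Y_T)$ and $W=(Y^0,X)$, where $Y^0\in\{0,1\}^p$ is the initial condition and $X=(X_1,\dots,X_T)$.

\begin{assumption}\label{A1}
(i) The $\epsilon_t$ are i.i.d.\ with known distribution function $F$, and are independent of $(W,\alpha)$. (ii) $F$ is infinitely differentiable, $F'>0$, and $F''$ is bounded. (iii) The true value $\theta_0$ is interior to a compact set $\Theta$, and $\gamma_0\ne0$. (iv) $X$ has a Lebesgue density, $E\|X\|^2<\infty$, and $P(Y^0=(1,\dots,1))>0$. (v) $T\ge2$, and $T\ge p+2$ if $p\ge2$.
\end{assumption}

Let $\XX$ be the support of $X$ given $Y^0=(1,\dots,1)$. For symmetric $F$, the initial condition $(0,\dots,0)$ would serve equally well after relabeling the outcomes. Part (iv) excludes discrete covariates such as time dummies. The next assumption describes the error distributions for which we obtain the threshold.

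\begin{assumption}\label{A2}
$F$ is real analytic. With $\lambda:=F'/F$, there is $\kappa>0$ such that $\lambda(u)+\kappa u$ and $\lambda'(u)$ are bounded on $(-\infty,0]$.
\end{assumption}

\begin{example}[Probit]
We have $\Phi(u)=\phi(u)\int_0^\infty e^{us-s^2/2}ds$. Hence $\lambda(u)+u$ and $\lambda'(u)+1$ are the mean and variance of the density proportional to $e^{us-s^2/2}$ on $(0,\infty)$. Both are bounded for $u\le0$, so Assumption \ref{A2} holds with $\kappa=1$.
\end{example}

\begin{example}[Mixed normal errors]
Let $F$ be a finite mixture of normal distributions. Among the components of largest variance, the one with the smallest mean dominates the left tail. The ratios of the other components to it vanish exponentially, as do their first two derivatives. Assumption \ref{A2} thus holds on a weakly dense class of error distributions.
\end{example}

Let $Q_0(\cdot\mid w)$ be the true distribution of $\alpha$ given $W=w$, and let $P_0$ be the resulting distribution of $(Y,W)$. The following condition describes the populations at which we evaluate a procedure. \textit{The researcher never imposes it.}

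\begin{assumption}[$K$ types]\label{A3}
For some $\rho\in(0,1]$, $Q_0(\cdot\mid w)$ has exactly $K$ support points $a_1(w)<\dots<a_K(w)$, with probabilities $\pi_k(w)\ge\rho$. The $\pi_k$ are measurable, the $a_k$ are infinitely differentiable in $x\in\R^{dT}$, $|a_k|\le1/\rho$, and $a_{k+1}-a_k\ge\rho$. We call the types \textit{fixed} if the $a_k$ do not depend on $w$.
\end{assumption}

Let $J=2^T$. Let $f(w,\alpha;\theta)\in\R^J$ be the vector of path probabilities given $(w,\alpha)$, which extends continuously to $\alpha=\pm\infty$. Let $e(Y)\in\R^J$ indicate the observed path, and let $q_P(w)=E_P[e(Y)\mid W=w]$. The identified set $\Theta_I(P)$ consists of the $\theta\in\Theta$ for which
\[
q_P(W)=\int f(W,\alpha;\theta)\,dQ(\alpha\mid W)\quad\text{a.s.}
\]
for some conditional distribution $Q$ on $\R$. Let $\CC(w,\theta)$ be the convex hull of $\{f(w,\alpha;\theta):\alpha\in[-\infty,\infty]\}$. This set is compact and varies continuously with $(w,\theta)$.

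Call a function $h:\R^{p+dT}\to\R^J$ \textit{valid at} $\theta$ if $h(w)^\top f(w,\alpha;\theta)\ge0$ for all $w\in\{0,1\}^p\times\R^{dT}$ and all $\alpha$. Each bounded valid function gives a moment inequality. Let $\HH$ be the space of $\R^J$-valued functions whose coordinates lie in the reproducing kernel Hilbert space with kernel $e^{-\|w-w'\|}$. This is a Sobolev space, so it contains all smooth functions with compact support. The largest violation of the inequalities at $\theta$ is
\[
\Delta_P(\theta):=\sup\big\{-E_P[h(W)^\top e(Y)]:\ h\text{ valid at }\theta,\ \|h\|_\HH\le1\big\}.
\]

\begin{definition}
The parameter $\theta_0$ is \textit{linearly identified} at $P_0$ if there is $c>0$ such that $\Delta_{P_0}(\theta)\ge c\|\theta-\theta_0\|$ for all $\theta\in\Theta$.
\end{definition}

Since $\Delta_P$ vanishes on $\Theta_I(P)$, linear identification implies $\Theta_I(P_0)=\{\theta_0\}$. Section 4 shows that it also implies the parametric rate.

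\subsection{An Example of the Methodology: One Type and $T=2$}

Let $p=1$, $T=2$ and $Y_0=1$, and suppose that everyone has $\alpha=a$. Put $u=a+\beta_0+x_1^\top\gamma_0$. Consider a rival parameter $\theta$, together with an arbitrary distribution of $U=\alpha+\beta+x_1^\top\gamma$ that fits the data. At $x_2=x_1$ the rival must satisfy $E[F(U)]=F(u)$ and $E[F(U)^2]=F(u)^2$, which forces $U=u$. The absence of heterogeneity is thus revealed by the data. At $x_2=x_1+\varepsilon v$, the same two probabilities give
\[
\operatorname{Var}(F(U))=\varepsilon F(u)F'(u)\,v^\top(\gamma_0-\gamma)+o(\varepsilon).
\]
If $\gamma\ne\gamma_0$, the rival needs a negative variance for some $v$, and the shortfall is of first order in $\gamma-\gamma_0$.

This argument uses two facts. Some inequalities bind at the truth, and every movement of the parameter violates one of them to first order. The general results establish both facts for many types.

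\section{General Results}

\subsection{Identification}

Our first result covers the entire range suggested by counting parameters.

\begin{theorem}\label{T1}
Suppose Assumptions \ref{A1}--\ref{A3} hold with $K<2^{T-1}$. There is $L<\infty$, which depends neither on the distribution of $W$ nor on the functions $\pi_k\ge\rho$, such that $\theta_0$ is linearly identified at $P_0$ whenever $\XX\supseteq\{x:\|x\|\le L\}$.
\end{theorem}

To see the idea, set $x_t^\top\gamma_0=-\tau2^{t-1}/\kappa$ for a large $\tau$, and read the path $y$ as the binary number $j=\sum_ty_t2^{t-1}$. On bounded sets of $\alpha$, the probability of path $j$ is then proportional to $A^j$, where $A=e^{\tau\alpha}$, up to a factor bounded away from zero and infinity. The model resembles a truncated moment problem of order $2^T-1$. In that problem, the polynomials
\begin{equation}\label{poly}
A^{j_0}\prod_{k=1}^K(A-e^{\tau a_k})^2,\qquad j_0\in\{J-2K-2,\ J-2K-1\},
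\end{equation}
are nonnegative and vanish at the types. Both are available exactly when $K<2^{T-1}$. We construct exact counterparts of \eqref{poly} that are nonnegative on the whole line, and we choose the covariates so that a given movement of $\theta$ changes their means in opposite directions.

Because $\tau$ is finite, the theorem allows bounded covariates. However, $L$ may be large and the constant $c$ small. The next result trades the wide support for more periods.

\begin{theorem}\label{T2}
Suppose Assumptions \ref{A1} and \ref{A3} hold, and $\XX\supseteq B^T$ for some open ball $B\subset\R^d$. Then $\theta_0$ is linearly identified at $P_0$ if
\[
T\ge2(m+p)+\max\{2,p+1\},
\]
where $m=K-1+p$. If in addition Assumption \ref{A2} holds and the types are fixed, the same is true with $m=\lceil\log_2K\rceil$.
\end{theorem}

In particular, $2K$ periods suffice in the static model for every $F$ that satisfies Assumption \ref{A1}.

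\subsection{Sharpness of the Threshold}

With $2^{T-1}$ support points, every root-$n$ change in the parameter can be hidden by a change in the heterogeneity.

\begin{theorem}\label{T3}
Suppose Assumptions \ref{A1} and \ref{A2} hold, and there are $2^{T-1}$ real numbers that belong to the support of $Q_0(\cdot\mid w)$ for almost every $w$. Fix any $\delta\in\R^{p+d}$. For all large $n$ there is a distribution $P_n$ generated by \eqref{model}, with parameter $\theta_0+\delta/\sqrt n$ and the same distribution of $W$, such that
\[
\|P_n^{\otimes n}-P_0^{\otimes n}\|_{TV}\to0.
\]
If $Q_0(\cdot\mid w)$ has exactly $K$ support points, the individual effects under $P_n$ can be chosen to have at most $K$ support points at each $w$.
\end{theorem}

The theorem applies to bounded and unbounded covariates, and it includes individual effects with full support. It concerns the rate of inference, and does not assert that point identification fails.

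\begin{remark}
For $K\ge2^{T-1}$ types that vary with $w$, the conclusion holds after adding to $(a_1(w),\dots,a_K(w))$ any constant vector outside a Lebesgue null set. The proof needs only that a determinant in Lemma \ref{Ltail} is nonzero almost surely. For almost every $w$ this determinant is a nonzero analytic function of the locations, so Fubini's theorem applies.
\end{remark}

\subsection{Connections with Functional Differencing and the Moment Problem}

Under Assumption \ref{A2}, Lemma \ref{Ltail} shows that the $2^T$ path probabilities are linearly independent functions of $\alpha$ at $\theta_0$, for almost every $w$. Functional differencing therefore supplies no moment function at the true parameter, apart from one that is zero almost surely. All of the information in Theorem \ref{T1} comes from inequalities.

The comparison with DGKR explains why. They show that the likelihoods of the logit model with one lag are, up to a common factor, polynomials of degree at most $2T-1$ in $e^\alpha$. This leaves at least $2^T-2T$ equalities, but a nonnegative polynomial of that degree can vanish at no more than $T-1$ types. In the probit model the span of the likelihoods has the full dimension $2^T$. The same feature that removes the equalities allows the inequalities to bind at exponentially many types. The two polynomials in \eqref{poly}, one a square and the other $A$ times a square, correspond to the two Hankel matrices in DGKR.

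\section{Estimation and Inference}

Given an i.i.d.\ sample $\{(Y_i,W_i)\}_{i=1}^n$, define $S_n(\theta)\ge0$ by
\[
S_n(\theta)^2:=\min_{q_i\in\CC(W_i,\theta),\ i\le n}\ \frac1{n^2}\sum_{i,j=1}^ne^{-\|W_i-W_j\|}\,(e(Y_i)-q_i)^\top(e(Y_j)-q_j).
\]
This is a conditional moment criterion in the manner of Bierens (1982) and Muandet, Jitkrittum and K\"ubler (2020), in which each individual receives a separate mixing distribution. For each $\theta$ the minimization is convex. Let $\hat\theta_n$ minimize $S_n$ over $\Theta$, and for $\nu\in(0,1)$ let
\[
C_n:=\{\theta\in\Theta:nS_n(\theta)^2\le1/\nu\}.
\]
The radius of a set $C$ is $\operatorname{rad}(C)=\sup_{\theta\in C}\|\theta-\theta_0\|$, with $\operatorname{rad}(\emptyset)=0$.

To allow for types that are only approximate, call $P$ a \textit{$\sigma$-perturbation} of $P_0$ if it is obtained by replacing $\alpha$ with $\alpha+\eta$, where $E\eta^2\le\sigma^2$. The variable $\eta$ may depend arbitrarily on $(W,\alpha)$, and $(W,\alpha,\eta)$ is independent of the errors.

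\begin{theorem}\label{T4}
(i) For every $n$ and every $P$ generated by \eqref{model} under Assumption \ref{A1},
\[
\Pr\nolimits_P(\Theta_I(P)\subseteq C_n)\ge1-\nu.
\]
(ii) Suppose $P_0$ satisfies the conditions of Theorem \ref{T1} or of Theorem \ref{T2}. There is $C<\infty$ such that, for all $n$, all $\sigma\ge0$ and every $\sigma$-perturbation $P$ of $P_0$,
\[
E_P\|\hat\theta_n-\theta_0\|^2+E_P[\operatorname{rad}(C_n)^2]\le C\,(n^{-1}+\sigma^4).
\]
\end{theorem}

Coverage thus holds for any heterogeneity, and only the size of the set responds to the number of types. The critical value is conservative, and we make no claim of efficiency. We can now state the threshold. Call a sequence of confidence sets \textit{uniformly valid} if its smallest coverage probability, over all $\theta\in\Theta$ and all distributions of $\alpha$ given $W$, has limit inferior at least $1-\nu$.

\begin{corollary}\label{Cor}
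Suppose Assumptions \ref{A1}--\ref{A3} hold, the types are fixed, and $\XX$ contains a sufficiently large ball around the origin. There is a uniformly valid sequence of confidence sets with radius $O_{P_0}(n^{-1/2})$ if and only if $K<2^{T-1}$. The same equivalence holds if validity is required only for individual effects with at most $K$ support points at each $w$.
\end{corollary}

\section{Conclusion}

For probit panels with continuous covariates of wide support, and under Assumption \ref{A1}, we have found the exact number of fixed types at which root-$n$ inference in the unrestricted fixed effects model ceases to be possible. Below that number, the inequalities implied by nonnegativity give the same rate as an assumption on the number of types, while retaining validity when that assumption is false.

Some questions remain open. For narrow covariate supports, Theorems \ref{T2} and \ref{T3} determine the required number of periods only up to a factor of two and an additive term in $p$. We have also not treated time dummies, or the multidimensional fixed effects that DGKR mention.

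\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Allman, E., C. Matias and J. Rhodes (2009): ``Identifiability of parameters in latent structure models with many observed variables,'' \textit{Annals of Statistics}, 37, 3099--3132.

Bierens, H. (1982): ``Consistent model specification tests,'' \textit{Journal of Econometrics}, 20, 105--134.

Bonhomme, S. (2012): ``Functional differencing,'' \textit{Econometrica}, 80, 1337--1385.

Botosaru, I., I. Loh and C. Muris (2026): ``An adversarial approach for models with a linear-in-measures representation: identification, computation, and inference,'' arXiv:2609.32076.

Chamberlain, G. (2010): ``Binary response models for panel data: identification and information,'' \textit{Econometrica}, 78, 159--168.

Chernozhukov, V., I. Fern\'andez-Val, J. Hahn and W. Newey (2013): ``Average and quantile effects in nonseparable panel models,'' \textit{Econometrica}, 81, 535--580.

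Davezies, L., X. D'Haultf\oe uille and L. Laage (2021): ``Identification and estimation of average marginal effects in fixed effects logit models,'' arXiv:2105.00879.

Davezies, L., X. D'Haultf\oe uille and M. Mugnier (2023): ``Fixed-effects binary choice models with three or more periods,'' \textit{Quantitative Economics}, 14, 1105--1132.

de Castro, Y. and F. Gamboa (2012): ``Exact reconstruction using Beurling minimal extrapolation,'' \textit{Journal of Mathematical Analysis and Applications}, 395, 336--354.

Dhaene, G. and M. Weidner (2023): ``Approximate functional differencing,'' arXiv:2301.13736.

Dobronyi, C., J. Gu, K. Kim and T. Russell (2021): ``Identification of dynamic panel logit models with fixed effects,'' arXiv:2104.04590, revised version.

Heckman, J. and B. Singer (1984): ``A method for minimizing the impact of distributional assumptions in econometric models for duration data,'' \textit{Econometrica}, 52, 271--320.

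Honor\'e, B. and E. Kyriazidou (2000): ``Panel data discrete choice models with lagged dependent variables,'' \textit{Econometrica}, 68, 839--874.

Honor\'e, B. and E. Tamer (2006): ``Bounds on parameters in panel dynamic discrete choice models,'' \textit{Econometrica}, 74, 611--629.

Honor\'e, B. and M. Weidner (2020): ``Moment conditions for dynamic panel logit models with fixed effects,'' arXiv:2005.05942.

Karlin, S. and W. Studden (1966): \textit{Tchebycheff Systems}, Interscience.

Kasahara, H. and K. Shimotsu (2009): ``Nonparametric identification of finite mixture models of dynamic discrete choices,'' \textit{Econometrica}, 77, 135--175.

Kechris, A. (1995): \textit{Classical Descriptive Set Theory}, Springer.

Muandet, K., W. Jitkrittum and J. K\"ubler (2020): ``Kernel conditional moment test via maximum moment restriction,'' \textit{Uncertainty in Artificial Intelligence}.

Schiebinger, G., E. Robeva and B. Recht (2018): ``Superresolution without separation,'' \textit{Information and Inference}, 7, 1--30.

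Vandermeulen, R. and C. Scott (2019): ``An operator theoretic approach to nonparametric mixture models,'' \textit{Annals of Statistics}, 47, 2704--2733.

Viro, O. (2001): ``Dequantization of real algebraic geometry on logarithmic paper,'' in \textit{European Congress of Mathematics}, Birkh\"auser, 135--146.

Zhang, Y. and S. Volgushev (2026): ``Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures,'' arXiv:2604.12087.
\par}

\appendix
\section{Proofs}

Taylor's theorem, applied to the nonnegative functions $F$ and $1-F$, gives
\begin{equation}\label{gl}
F'(u)^2\le2\|F''\|_\infty\min\{F(u),1-F(u)\}.
\end{equation}
In particular $F'$ is bounded. When the initial condition is $(1,\dots,1)$ we write $x$ for $w$. Let $\Pi=\{\pi\in\R^K:\sum_k\pi_k=1,\ \pi_k\ge\rho\}$. For a vector $h\in\R^J$, a point $x$ and a direction $\delta=(\delta_\beta,\delta_\gamma)$, write
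\[
h[\alpha]=h^\top f(x,\alpha;\theta_0),\qquad D(h,\delta,a)=h^\top\partial_\theta f(x,a;\theta_0)\,\delta .
\]
We use the following terms, with $a_k=a_k(x)$.
\begin{itemize}
\item The vector $h$ is a \textit{certificate} at $x$ for $a_1,\dots,a_K$ if $h[\cdot]$ vanishes at these points, has a positive second derivative there, and is positive on the rest of $[-\infty,\infty]$.
\item The pair $(x,h)$ \textit{detects} $\delta$ if $h$ is such a certificate, the $2K$ vectors $f(x,a_k;\theta_0)$ and $\partial_\alpha f(x,a_k;\theta_0)$ are linearly independent, and $\sum_k\pi_kD(h,\delta,a_k)>0$ for all $\pi\in\Pi$.
\item The parameter $\theta$ is \textit{compatible} with $x$ if $\sum_k\pi_kf(x,a_k;\theta_0)\in\CC(x,\theta)$ for some $\pi\in\Pi$.
\end{itemize}
Compatibility is a closed condition on $(x,\theta)$. The directions that a pair detects form an open set. Hence, if every unit vector is detected by some pair, then finitely many pairs suffice.

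\begin{lemma}\label{Lred}
Suppose Assumptions \ref{A1} and \ref{A3} hold, and every unit vector is detected by one of finitely many pairs $(x^i,h^i)$. There is $r_0>0$, not depending on the distribution of $W$ or the functions $\pi_k$, with the following property. If all $x^i$ lie in $\XX$, and no $\theta\in\Theta$ with $\|\theta-\theta_0\|\ge r_0$ is compatible with every $x\in\XX$, then there are $c,C>0$ such that
\begin{equation}\label{lin}
\Delta_P(\theta)\ge c\|\theta-\theta_0\|-C\sigma^2
\end{equation}
for all $\theta\in\Theta$, all $\sigma\ge0$ and all $\sigma$-perturbations $P$ of $P_0$.
\end{lemma}

\begin{proof}
\textit{Parameters near $\theta_0$.} By compactness, there is $c_1>0$ such that
\[
\max_i\min_{\pi\in\Pi}\sum_k\pi_kD(h^i,\delta,a_k(x^i))\ge2c_1
\]
for all unit vectors $\delta$. Let $h^i(x,\theta)$ be the projection of $h^i$ on the orthogonal complement of the vectors $f(x,a_k(x);\theta)$ and $\partial_\alpha f(x,a_k(x);\theta)$, $k\le K$. By linear independence it is smooth near $(x^i,\theta_0)$, where it equals $h^i$.

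The function $\alpha\mapsto h^i(x,\theta)^\top f(x,\alpha;\theta)$ has a double zero at each $a_k(x)$. As $(x,\theta)\to(x^i,\theta_0)$, it converges to $h^i[\cdot]$ uniformly on $[-\infty,\infty]$ and in $C^2$ on compact intervals. It is thus eventually convex on fixed neighborhoods of the points $a_k(x^i)$, and positive outside them. We can therefore choose $r_0$ and neighborhoods $N_i$ of $x^i$ such that, for $x\in N_i$ and $\|\theta-\theta_0\|\le r_0$,
\begin{equation}\label{quad}
0\le h^i(x,\theta)^\top f(x,\alpha;\theta)\le C\min_k(\alpha-a_k(x))^2 .
\end{equation}
After shrinking $r_0$ and the $N_i$, the mean value theorem shows that for each such $\theta$ there is $i$ with
\begin{equation}\label{drift}
\sum_k\pi_k\,h^i(x,\theta)^\top\{f(x,a_k(x);\theta)-f(x,a_k(x);\theta_0)\}\ge c_1\|\theta-\theta_0\|
\end{equation}
for all $x\in N_i$ and $\pi\in\Pi$.

Let $\chi_i(w)\ge0$ be smooth, positive at $x^i$, and supported in a ball so small that it excludes the other initial conditions and all $x\notin N_i$. Then $E\chi_i(W)>0$. The function $\chi_ih^i(\cdot,\theta)$ is valid at $\theta$, and its norm in $\HH$ is bounded uniformly in $\theta$. Write $f(\cdot;\theta_0)=f(\cdot;\theta)-\{f(\cdot;\theta)-f(\cdot;\theta_0)\}$. By \eqref{quad}, \eqref{drift} and the boundedness of $\partial_\alpha\partial_\theta f$ for bounded $x$, the mean of this moment function under $P$ is at most
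\[
C\sigma^2-c_1E[\chi_i(W)]\,\|\theta-\theta_0\|+C\sigma\|\theta-\theta_0\|.
\]
This proves \eqref{lin} for $\|\theta-\theta_0\|\le r_0$ and small $\sigma$.

\textit{Other parameters.} Let $\|\theta-\theta_0\|\ge r_0$. If $q_{P_0}(W)\in\CC(W,\theta)$ almost surely, then $\theta$ would be compatible with a dense subset of $\XX$, and hence with all of $\XX$. So the inclusion fails with positive probability. By strict separation, there is a rational vector $h$ such that
\[
h^\top q_{P_0}(w)<0<\min_{\alpha\in[-\infty,\infty]}h^\top f(w,\alpha;\theta)
\]
on a set of positive probability. The second inequality defines an open set of $w$. Approximating an indicator function, we obtain a smooth $\chi\ge0$ with compact support, on which the second inequality holds, such that $E_{P_0}[\chi(W)h^\top e(Y)]<0$. The function $\chi h$ is valid at all parameters near $\theta$. Finitely many such functions cover the compact set $\{\theta\in\Theta:\|\theta-\theta_0\|\ge r_0\}$, and a $\sigma$-perturbation changes their means by $O(\sigma)$.

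Thus \eqref{lin} holds for all $\sigma$ below some $\sigma_0>0$. For larger $\sigma$ it holds after increasing $C$, because $\Delta_P\ge0$ and $\Theta$ is bounded.
\end{proof}

Let $r=\max\{2,p+1\}$. We write $f_r$ and $\CC_r$ for the analogs of $f$ and $\CC$ with $r$ periods.

\begin{lemma}[One type]\label{Lone}
Suppose Assumption \ref{A1} holds. Let $B\subset\R^d$ be an open ball and $I$ a compact interval.

(i) If for each $x\in B^r$ there is $a\in I$ with $f_r(x,a;\theta_0)\in\CC_r(x,\theta)$, then $\theta=\theta_0$.

(ii) For each $\delta\ne0$ there is $x\in B^r$ at which every single point $a\in I$ has a certificate $g$ with $D(g,\delta,a)>0$.
\end{lemma}

\begin{proof}
(i) Fix $x_1\in B$ and $v\in\R^d$, and take $x_2=x_1+\varepsilon v$. Let $u_\varepsilon$ be the first-period index of the type $a$ under $\theta_0$. Let $U$ be the random first-period index under $\theta$ and a mixing distribution that reproduces $f_r(x,a;\theta_0)$. Matching the probabilities of $Y_1=1$ and of $Y_1=Y_2=1$ gives $EF(U)=F(u_\varepsilon)$ and
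\[
\operatorname{Var}F(U)=F(u_\varepsilon)\{F(u_\varepsilon+\varepsilon v^\top\gamma_0)-F(u_\varepsilon)\}-E\big[F(U)\{F(U+\varepsilon v^\top\gamma)-F(U)\}\big].
\]
Let $\varepsilon\downarrow0$ along a sequence on which $u_\varepsilon\to u\in\R$. The right side is $O(\varepsilon)$, so $U\to u$ in probability. Dividing by $\varepsilon$ and using bounded convergence gives $F(u)F'(u)v^\top(\gamma_0-\gamma)\ge0$. Since $v$ is arbitrary, $\gamma=\gamma_0$.

At $\varepsilon=0$ the variance is zero, so the mixing distribution is a point mass. The two models then have the same index after every history. Comparing histories in period $p+1$ gives $\beta=\beta_0$.

(ii) For $t=1,2$, let $G_t(\alpha)=F(\alpha+\sum_l\beta_{0l}+x_t^\top\gamma_0)$. The functions $1$, $G_1$ and $G_1G_2$ are linear combinations of path probabilities.

Suppose $\delta_\beta=0$, and take $x_2=x_1+\varepsilon\delta_\gamma$. Regard $G_1G_2$ as a function of $G_1\in[0,1]$. As $\varepsilon\downarrow0$ it converges to $G_1^2$, uniformly on $[0,1]$ and in $C^2$ on compact subsets of $(0,1)$. Subtracting its tangent line at $G_1(a)$ therefore gives a certificate $g$ for every $a\in I$, once $\varepsilon$ is small. At $a$, the derivatives of $g[\cdot]$ with respect to $x_1^\top\gamma$ and $x_2^\top\gamma$ sum to zero. Hence $D(g,\delta,a)=\varepsilon\|\delta_\gamma\|^2G_1(a)G_2'(a)>0$.

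Suppose $\delta_\beta\ne0$, and take $x_2=x_1$. We claim that $\partial_\theta f_r\,\delta$ is not of the form $cf_r+c'\partial_\alpha f_r$ at $a$. Summing coordinates would give $c=0$. Since the indices after all histories are smooth functions of the path probabilities, each index would then have derivative $c'$ in direction $\delta$. In period $p+1$ this forces $\delta_\beta=0$, which proves the claim. So there is a vector $\tilde g$ such that $\tilde g[\cdot]$ has a double zero at $a$ and $D(\tilde g,\delta,a)=1$.

The moment function $Y_1Y_2-2G_1(a)Y_1+G_1(a)^2$ is a certificate for $a$. Its conditional mean is a square at every $\theta$, so its value of $D$ is zero. Add a small positive multiple of $\tilde g$.
\end{proof}

\begin{lemma}\label{Ltail}
Suppose Assumptions \ref{A1} and \ref{A2} hold. Consider $N\ge1$ periods, any initial condition, and a bijection $\varsigma:\{1,\dots,N\}\to\{0,\dots,N-1\}$. Number the paths by $j=\sum_ty_t2^{\varsigma(t)}$, and let $\varphi_j(\alpha)$ be the probability of path $j$ under $\theta_0$.

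(i) If $x_t^\top\gamma_0=-\tau2^{\varsigma(t)}/\kappa$ for all $t$, then as $\tau\to\infty$, uniformly for $\alpha$ in any compact interval,
\begin{equation}\label{slope}
(\log\varphi_j)'=\tau j+O(1),\qquad(\log\varphi_j)''=O(1).
\end{equation}

(ii) Fix $a_1<\dots<a_K$. For almost every $x$, every $K\times K$ minor of the matrix with rows $(\varphi_j(a_k))_{k\le K}$ is nonzero, and so is every $2K\times2K$ minor of the matrix with rows $(\varphi_j(a_k),\varphi_j'(a_k))_{k\le K}$.
\end{lemma}

\begin{proof}
For large $\tau$ all indices are negative. A period with $y_t=1$ contributes $\lambda=\tau2^{\varsigma(t)}+O(1)$ to the first derivative and $\lambda'=O(1)$ to the second. A period with $y_t=0$ contributes $O(1)$ to both. This proves (i).

Each minor is analytic in $x$, so it suffices to show that it is nonzero at one point. Take $x$ as in (i), so that $\varphi_j(a)=\varphi_j(0)e^{\tau ja+O(1)}$. Expand a minor of the second kind along the pairs of columns that belong to each $a_k$. Rows $j<j'$ assigned to $a_k$ contribute the factor
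\[
\varphi_j(0)\varphi_{j'}(0)\,e^{\tau(j+j')a_k+O(1)}\{\tau(j'-j)+O(1)\}.
\]
By the rearrangement inequality, assigning rows in increasing order uniquely maximizes the sum of the exponents. That term dominates the others as $\tau\to\infty$. The same argument with one row for each $a_k$ treats minors of the first kind.
\end{proof}

\begin{lemma}\label{Lcert}
Suppose Assumptions \ref{A1}--\ref{A3} hold and $2K\le J-2$. Then every $\delta\ne0$ is detected by some pair $(x,h)$ with $x\in\R^{dT}$.
\end{lemma}

\begin{proof}
Use the notation of Lemma \ref{Ltail} with $N=T$. Let $x_t=\tau\xi_t$, where $\xi_t^\top\gamma_0=-2^{\varsigma(t)}/\kappa$. We choose $\varsigma$ and $\xi$ in Step 4. The types $a_k=a_k(x)$ may move with $\tau$, but they remain bounded and $\rho$-separated, and all estimates are uniform over such configurations. We apply \eqref{slope} on $[-R,R]$, where $R>1/\rho+1$ is a constant chosen in Step 3. Fix either value $j_0\in\{J-2K-2,J-2K-1\}$. Both are nonnegative by hypothesis.

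\textit{Step 1: construction.} For $i=0,\dots,2K$, let $\psi_i$ be a positive multiple of $\varphi_{j_0+i}$. Choose the multiples successively so that
\[
\psi_{2k-2}(a_k)=\psi_{2k-1}(a_k)=\psi_{2k}(a_k)=:M_k,\qquad k=1,\dots,K.
\]
Call these three functions the $k$th triple. If $j_0>0$, add a term $\psi_{-1}$, the multiple of $\varphi_0$ that equals $\psi_0$ at $a_1-1$. If $j_0+2K<J-1$, add a term $\psi_{2K+1}$, the multiple of $\varphi_{J-1}$ that equals $\psi_{2K}$ at $a_K+1$. The first term is now proportional to $\varphi_0$, and the last to $\varphi_{J-1}$.

For large $\tau$, each $\log(\psi_{i+1}/\psi_i)$ has slope at least $\tau/2$ on $[-R,R]$, and the points where these logarithms vanish are nondecreasing in $i$. It follows that within distance $\rho/2$ of $a_k$, every term outside the $k$th triple is at most $e^{-\tau\rho/4}\max\{\psi_{2k-2},\psi_{2k}\}$.

Set $h[\alpha]=\sum_ic_i\psi_i(\alpha)$, where $c_0=1$ and the added terms have coefficient one. The conditions
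\[
h[a_k]/M_k=0,\qquad h'[a_k]/(\tau M_k)=0,\qquad k=1,\dots,K,
\]
are $2K$ linear equations in $c_1,\dots,c_{2K}$. By \eqref{slope}, they converge to a system equivalent to
\[
c_{2k-2}+c_{2k-1}+c_{2k}=0,\qquad c_{2k-1}+2c_{2k}=0 .
\]
This system is nonsingular. So for large $\tau$ the original system is nonsingular, which gives the required linear independence. Its solution satisfies $c_{2k-1}\to-2$ and $c_{2k}\to1$.

\textit{Step 2: positivity on $[-R,R]$.} By \eqref{slope},
\[
h[a_k+s/\tau]/M_k\to e^{(j_0+2k-2)s}(1-e^s)^2\quad\text{in }C^2([-6,6]).
\]
The left side has an exact double zero at $s=0$. For large $\tau$, it therefore has a positive second derivative there and is positive for $0<|s|\le6$. If $\alpha\in[-R,R]$ is at distance at least $6/\tau$ from every type, then $\psi_{2k-1}\le e^{-3}(\psi_{2k-2}+\psi_{2k})$ for $k=1,\dots,K$. Since eventually $c_{2k}\ge1/2$ and $c_{2k-1}\ge-3$, we get $h[\alpha]\ge(1/2-6e^{-3})\sum_{k=0}^K\psi_{2k}(\alpha)>0$.

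\textit{Step 3: positivity outside $[-R,R]$.} The ratio $\varphi_j/\varphi_{J-1}$ is a product over periods. A period with $y_t=0$ contributes a decreasing function of $\alpha$. A period with $y_t=1$ contributes a ratio of two values of $F$, at arguments that differ by at most $\sum_l|\beta_{0l}|$. For $\alpha\ge0$ these arguments exceed $-C\tau$, and $\lambda=O(\tau)$ on $[-C\tau,\infty)$. Hence there is $C_0$, not depending on $R$, such that
\[
\frac{\varphi_j(\alpha)}{\varphi_{J-1}(\alpha)}\le e^{C_0\tau}\,\frac{\varphi_j(R)}{\varphi_{J-1}(R)}\qquad\text{for all }\alpha\ge R.
\]
At $\alpha=R$, each term with a negative coefficient is at most $e^{-\tau(R-1/\rho-1)/2}$ times the last term. Take $R=1/\rho+2+2C_0$. The negative terms are then uniformly negligible relative to the last term on $[R,\infty]$, and the coefficient of the last term tends to one.

On $[-\infty,-R]$, compare with $\varphi_0$ instead. Periods with $y_t=1$ contribute increasing factors to $\varphi_j/\varphi_0$, and periods with $y_t=0$ contribute factors in $[1/2,2]$ for large $\tau$. The negative terms are exponentially small relative to the first term at $-R$, so they remain negligible to the left of $-R$. Thus $h$ is a certificate.

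\textit{Step 4: the sign of the derivative.} The derivative of $\log\varphi_j(a_k)$ in direction $\delta$ is
\begin{equation}\label{score}
\sum_{t=1}^T\big(y_t\tau2^{\varsigma(t)}+O(1)\big)\Big(\tau\xi_t^\top\delta_\gamma+\sum_l\delta_{\beta,l}\,y_{t-l}\Big).
\end{equation}
Let $\omega=2$ if $\delta_\gamma\ne0$, and $\omega=1$ otherwise. Divided by $\tau^\omega$, expression \eqref{score} converges to a number $v_j$. Moreover, $M_{k+1}/M_k=\psi_{2k}(a_{k+1})/\psi_{2k}(a_k)$ grows exponentially in $\tau$, because $j_0+2k\ge2$. Consequently, uniformly in $\pi\in\Pi$,
\[
\frac{\sum_k\pi_kD(h,\delta,a_k)}{\tau^\omega M_K}=\pi_K\,(v_{j_0+2K-2}-2v_{j_0+2K-1}+v_{j_0+2K})+o(1).
\]
The two choices of $j_0$ give the two second differences of $(v_{J-4},v_{J-3},v_{J-2},v_{J-1})$. Since $\pi_K\ge\rho$, it remains to make one of them positive. Let $\varsigma(s)=0$ and $\varsigma(T)=1$ for some period $s<T$. The four paths have $(y_s,y_T)=(0,0),(1,0),(0,1),(1,1)$, in this order, and all their other outcomes equal one.

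Suppose $\delta_\gamma\ne0$. Take $s=1$, and choose $\xi$ so that $b:=(\xi_s-\xi_T)^\top\delta_\gamma\ne0$. This is automatic if $\delta_\gamma$ is proportional to $\gamma_0$. Otherwise it can be achieved by adding to $\xi_s$ a vector orthogonal to $\gamma_0$. Up to an affine function of $j$, the four values are $(0,b,0,b)$. Their second differences are $-2b$ and $2b$.

Suppose $\delta_\gamma=0$. Let $l$ be the smallest lag with $\delta_{\beta,l}\ne0$, and take $s=T-l\ge1$. On the four paths, the second bracket in \eqref{score} equals $\sum_{l'}\delta_{\beta,l'}$ in every period before $T$. In period $T$ it is smaller by $\delta_{\beta,l}(1-y_s)$. Up to an affine function of $j$, the four values are $(0,0,-2\delta_{\beta,l},0)$. Their second differences are $-2\delta_{\beta,l}$ and $4\delta_{\beta,l}$.

In both cases one choice of $j_0$ gives a positive value.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
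Lemma \ref{Lcert} provides finitely many pairs that detect all unit vectors. Let $r_0$ be as in Lemma \ref{Lred}.

We claim that only $\theta_0$ is compatible with every $x\in\R^{dT}$. If $K=1$, this follows from Lemma \ref{Lone}(i) after summing out the periods beyond $r$. If $K\ge2$, then $T\ge3$, and so $T\ge r+1$ by Assumption \ref{A1}(v). Let $\theta$ be compatible with every $x$. Fix $\tilde x=(x_2,\dots,x_{r+1})$ and condition on $Y_1=1$. Conditioning only reweights the mixing distribution and leaves all lagged outcomes equal to one. Therefore $\CC_r(\tilde x,\theta)$ contains the mixture of the vectors $f_r(\tilde x,a_k;\theta_0)$ with weights proportional to
\[
\pi_kF\Big(a_k+\sum_l\beta_{0l}+x_1^\top\gamma_0\Big),
\]
for some $\pi\in\Pi$. Let $x_1^\top\gamma_0\to-\infty$. Since $\lambda(u)\to\infty$ as $u\to-\infty$, the weight on $a_K$ tends to one. Along a subsequence, $a_K$ converges to some $a\in[-1/\rho,1/\rho]$. Hence $f_r(\tilde x,a;\theta_0)\in\CC_r(\tilde x,\theta)$, and Lemma \ref{Lone}(i) proves the claim.

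The sets
\[
\{\theta\in\Theta:\|\theta-\theta_0\|\ge r_0,\ \theta\text{ is compatible with every }\|x\|\le L\}
\]
are compact and decreasing in $L$, and their intersection is empty. One of them is therefore empty. Increase $L$ so that $\|x^i\|\le L$ for all $i$, and apply Lemma \ref{Lred}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Use two consecutive blocks of $m+p$ periods with the same covariates $z\in B^{m+p}$, followed by $r$ periods with covariates $\tilde x\in B^r$. Sum out any later periods, and write $x$ for the full covariate vector. Consider the $2^m$ paths of a block that end in $p$ ones. Each of them restores the initial condition. Hence, if $\ell$ and $\tilde\ell$ are linear combinations of their probabilities, and $g$ is a linear combination of the path probabilities of the final $r$ periods, then $\ell\tilde\ell g$ is the conditional mean of a function of $Y$. With the coefficients held fixed, this factorization holds at every $\theta$.

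\textit{Separating the types.} We first choose $z$ so that, for every $\tilde x$, there are combinations $\ell_1,\dots,\ell_K$ with $\ell_k(a_{k'})=1\{k=k'\}$ under $\theta_0$. If $m=\lceil\log_2K\rceil$ and the types are fixed, Lemma \ref{Ltail}(ii) gives such a $z$. If the blocks are empty, take $\ell_1=1$.

If $m=K-1+p$, let $z$ be constant over time, and use the paths that consist of $j$ ones, $p+K-1-j$ zeros and $p$ ones, for $j=0,\dots,K-1$. Up to a positive factor that does not depend on $j$, their probabilities are the $j$th powers of
\[
\frac{F(\alpha+\sum_l\beta_{0l}+z_1^\top\gamma_0)}{1-F(\alpha+z_1^\top\gamma_0)} .
\]
This function is strictly increasing, so the Vandermonde determinant at the types is nonzero.

\textit{Compatibility.} Suppose $\theta$ is compatible with every point of $\XX$. Let $\ell_{1,\theta}$ be the combination with the coefficients of $\ell_1$, evaluated at $\theta$. For each $\tilde x$, the factorization gives $\pi\in\Pi$ and a distribution $Q$ such that
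\[
\pi_1f_r(\tilde x,a_1;\theta_0)=\int\ell_{1,\theta}(\alpha)^2f_r(\tilde x,\alpha;\theta)\,dQ(\alpha).
\]
Summing coordinates shows that $\ell_{1,\theta}^2\,dQ/\pi_1$ is a probability measure. Lemma \ref{Lone}(i) then gives $\theta=\theta_0$.

\textit{Detection.} Given $\delta$, choose $\tilde x$ and certificates $g_k$ for the single points $a_k$ as in Lemma \ref{Lone}(ii). Let $b(\alpha)$ be the total probability of the $2^m$ paths, so that $|\ell_k|\le Cb$. Define
\[
h_0[\alpha]=\Big(b(\alpha)-\sum_kb(a_k)\ell_k(\alpha)\Big)^2+\sum_k\ell_k(\alpha)^2g_k[\alpha].
\]
This function is nonnegative and has a double zero with positive second derivative at each $a_k$. The factorization gives $D(h_0,\delta,a_k)=D(g_k,\delta,a_k)>0$. Outside any fixed neighborhood of the types, the $g_k[\cdot]$ are bounded away from zero, so $h_0[\alpha]\ge c\,b(\alpha)^2$ by the Cauchy--Schwarz inequality.

Let $G_1(\alpha)$ be the probability of a one in the first of the final $r$ periods. The $2K$ functions $\ell_k^2$ and $\ell_k^2(G_1-G_1(a_k))$ can match arbitrary values and first derivatives at the types. This proves the required linear independence. It also gives a combination $\zeta$ of these functions with $\zeta(a_k)=1$, $\zeta'(a_k)=0$ and $|\zeta|\le Cb^2$. For small $\varepsilon>0$, the function $h_0+\varepsilon(1-\zeta)$ is at least $\varepsilon$ outside small neighborhoods of the types, including at $\pm\infty$. It is therefore a certificate, and its values of $D$ at the types remain positive. Lemma \ref{Lred} completes the proof.
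\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $\theta_n=\theta_0+\delta/\sqrt n$, and let $a_1,\dots,a_{J/2}$ be the given support points. By Lemma \ref{Ltail}(ii), for almost every $w$ the vectors $f(w,a_k;\theta_0)$ and $\partial_\alpha f(w,a_k;\theta_0)$ span $\R^J$. Fix such a $w$.

The vector $q_{P_0}(w)$ is interior, relative to the simplex, to the convex hull of $\{f(w,\alpha;\theta_0):\alpha\in\R\}$. Otherwise a supporting hyperplane would give $h\ne0$ with $h^\top f(w,\cdot\,;\theta_0)\ge0$ and $h^\top q_{P_0}(w)=0$. This nonnegative function would vanish on the support of $Q_0(\cdot\mid w)$. It would thus have a double zero at each $a_k$, which forces $h=0$.

It follows that $q_{P_0}(w)$ is interior to the convex hull of finitely many of the vectors $f(w,\alpha;\theta_0)$, and this property survives small changes in $\theta$. For large $n$, $q_{P_0}(w)$ is therefore a mixture of vectors $f(w,\alpha;\theta_n)$. By Carath\'eodory's theorem, at most $K^*=J$ support points are needed. If $Q_0(\cdot\mid w)$ has exactly $K$ support points, the map $(\pi,a)\mapsto\sum_{k\le K}\pi_kf(w,a_k;\theta_0)$ on $(0,\infty)^K\times\R^K$ has a surjective derivative at the truth. The implicit function theorem then allows $K^*=K$, and the weights automatically sum to one.

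Let $E_n$ be the set of $w$ at which a distribution with at most $K^*$ support points reproduces $q_{P_0}(w)$ under $\theta_n$. We have shown that $1\{W\notin E_n\}\to0$ almost surely. By the Jankov--von Neumann theorem, a Borel set in a product of Euclidean spaces has a universally measurable projection and a universally measurable selection (Kechris (1995), Theorem 18.1). We can thus choose these distributions measurably, up to a null set. Define $P_n$ by using $\theta_n$, with the chosen distribution on $E_n$ and with $Q_0(\cdot\mid w)$ elsewhere.

By \eqref{gl}, the Fisher information for $\theta$ given $(w,\alpha)$ is at most $C(1+\|x\|^2)$, uniformly in $(\alpha,\theta)$. The squared Hellinger distance $H^2$ is jointly convex, so
\[
nH^2(P_n,P_0)\le C\|\delta\|^2\,E\big[(1+\|X\|^2)\,1\{W\notin E_n\}\big]\to0
\]
by dominated convergence. This implies convergence of the product measures in total variation.
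\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Let $k_w=e^{-\|\cdot-w\|}$, so that $S_n(\theta)$ is the minimum of $\|n^{-1}\sum_ik_{W_i}(e(Y_i)-q_i)\|_\HH$. Define
\[
U_n=\Big\|\frac1n\sum_ik_{W_i}\big(e(Y_i)-q_P(W_i)\big)\Big\|_\HH,\qquad V_n=\Big\|\frac1n\sum_ik_{W_i}e(Y_i)-E_P[k_We(Y)]\Big\|_\HH .
\]
Each is the norm of an average of independent centered vectors with second moment at most one. Hence $E_PU_n^2\le1/n$ and $E_PV_n^2\le1/n$. Almost surely, $S_n\le U_n$ on a countable dense subset of $\Theta_I(P)$, and so on all of $\Theta_I(P)$ by continuity. Markov's inequality gives (i).

If $h$ is valid at $\theta$, then $h(W_i)^\top q_i\ge0$ for every $q_i\in\CC(W_i,\theta)$. By the reproducing property,
\[
-\frac1n\sum_ih(W_i)^\top e(Y_i)\le\|h\|_\HH\,S_n(\theta).
\]
Therefore $\Delta_P(\theta)\le S_n(\theta)+V_n$ for all $\theta$. The proofs of Theorems \ref{T1} and \ref{T2} establish \eqref{lin}, so
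\[
c\|\theta-\theta_0\|\le S_n(\theta)+V_n+C\sigma^2 .
\]
Part (ii) follows because $S_n(\hat\theta_n)\le S_n(\theta_0)\le U_n$, and $S_n\le(n\nu)^{-1/2}$ on $C_n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
If $K<2^{T-1}$, apply Theorems \ref{T1} and \ref{T4}. If $K\ge2^{T-1}$, let $\tilde C_n$ be valid in either sense. By Theorem \ref{T3},
\[
\liminf_n\Pr\nolimits_{P_0}\big(\theta_0+\delta/\sqrt n\in\tilde C_n\big)\ge1-\nu
\]
for every $\delta$. Hence $\sqrt n\operatorname{rad}(\tilde C_n)$ is not bounded in probability.
\end{proof}

\end{document}
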